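# Log-Determinant Sensor Selection for Steady State Kalman Filtering: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $p$ sensors that most reduces the log-determinant of the steady state *a posteriori* error covariance of a Kalman filter. Zhang, Ayoub and Sundaram showed that this objective is not submodular and left the performance of greedy selection open. We consider stable systems with nonsingular system noise and independent, nonsingular sensor noises. Suppose the stationary state covariance is at most $\tau$ times the system noise covariance. Unless P = NP, the best fraction of the optimal reduction that can be guaranteed in polynomial time is
$$\frac{6\ln\tau+O(\ln\ln\tau)}{\pi^2\,\tau}\qquad(\tau\to\infty).$$
The hardness holds for normal dynamics matrices, scalar sensors and identity noise covariances. The greedy algorithm attains this fraction, whatever the state dimension and the accuracy of the sensors. For time-reversible systems, greedy selection on a surrogate objective guarantees the fraction $(1-1/e)/2$ for every $\tau$.

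*Key words:* Sensor selection; Kalman filters; Hardness of approximation; Greedy algorithms; Submodularity ratio.

## 1 Introduction

When only a few sensors can be installed on a dynamical system, a common design goal is to make the confidence ellipsoid of the state estimate small. Its volume is measured by the log-determinant of the error covariance. With independent sensor noises, the reduction in this quantity is submodular for a single measurement update [11,15], and for the joint estimation of the initial state and all disturbances over a finite horizon [16]. Greedy selection then obtains a fraction $1-1/e$ of the optimum [13]. These results do not cover the steady state Kalman filter, which estimates only the current state from all past measurements.

In [18], Zhang, Ayoub and Sundaram studied this steady state problem. For the trace of the covariance, they proved NP-hardness, and for stable systems they bounded the ratio between the worst and best selections using a constant $\alpha_A$ of the dynamics matrix. They also gave a five-state example, with two correlated sensor noises, in which the *a posteriori* log-determinant is not submodular. The example does not show how large the failure can be, or whether it is an obstacle to computation. They proposed guarantees for greedy algorithms as a topic for further work.

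In [17], Ye, Woodford, Roy and Sundaram proved that the trace cannot be approximated within any constant factor. Their instances hide a slow state behind memoryless states, an idea that we also use. Their argument does not transfer to the *a posteriori* log-determinant, which also rewards the information gained about the hiding states.

In [6,12], the authors obtained finite horizon greedy guarantees for the mean square error through approximate supermodularity. These guarantees deteriorate as the sensors become more accurate. For abstract set functions with submodularity ratio $\gamma$, greedy selection obtains the fraction $1-e^{-\gamma}$ [8], and this is optimal in the value oracle model [10]. That lower bound does not apply to explicitly given linear systems. See [4] for a recent survey. For the steady state *a posteriori* log-determinant, we know of no earlier dimension-free guarantee that is independent of sensor accuracy, and of no result that excludes a constant factor.

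In this paper, we determine the approximability of this objective for stable systems with nonsingular noises and independent sensors of equal cost. The governing parameter is the *memory* $\tau$ of Definition 1. For a normal dynamics matrix and identity system noise covariance, it is the constant $1/(1-|\lambda_1(A)|^2)$ of [18, Corollary 1].

Our first and main contribution is a lower bound (Theorem 1). For every large fixed $\tau$, it is NP-hard to guarantee more than a fraction $(6/\pi^2+o(1))\ln\tau/\tau$ of the optimum. In particular, no constant fraction is achievable. Multiplying the algorithm's budget by a fixed integer $\beta$ raises this bound by only a factor $\beta$.

Our second contribution is a matching guarantee, including the constant $6/\pi^2$, for the *a posteriori* greedy algorithm of [18] run with the log-determinant (Theorem 2 and Corollary 1). Together, the two results show that a budget factor of order $\tau/\ln\tau$ is sufficient, and necessary in polynomial time unless P = NP, to recover a fixed fraction of the optimum.

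Third, we show that the obstruction requires irreversible dynamics. For time-reversible systems, the objective is within a factor two of an explicit submodular function (Theorem 3).

Section 2 states the problem. Section 3 proves the lower bound, Section 4 analyzes greedy algorithms, and Section 5 concludes.

### 1.1 Notation and Terminology

We write $[m]=\{1,\dots,m\}$, and $e_j$ denotes a standard basis vector. The order $\preceq$ is the positive semidefinite order. Eigenvalues $\lambda_1(M),\lambda_2(M),\dots$ are listed by nonincreasing magnitude. All $O(\cdot)$ terms refer to $\tau\to\infty$ and hide absolute constants.

We use the following standard fact [15]. If $H_i\succeq0$ for all $i$, then $\mathcal S\mapsto\ln\det(I+\sum_{i\in\mathcal S}H_i)$ is nondecreasing and submodular. In particular,
$$\ln\det\Big(I+\sum_iH_i\Big)\le\sum_i\ln\det(I+H_i).\tag{1}$$

## 2 Problem Formulation

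Consider a system and a finite set $\mathcal Q$ of candidate sensors,
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\quad i\in\mathcal Q.$$
Throughout, $A$ is Schur stable. The processes $w$ and $v_i$ are mutually independent, zero-mean, white and Gaussian, with covariances $W\succ0$ and $V_i\succ0$. Define the sensor information matrices $R_i=C_i^TV_i^{-1}C_i$ and $R(\mathcal S)=\sum_{i\in\mathcal S}R_i$. One step of the Kalman filter maps the *a posteriori* covariance $X$ to
$$\Phi_R(X)=\big((AXA^T+W)^{-1}+R\big)^{-1}.$$

The steady state *a posteriori* covariance $\Sigma^*(\mathcal S)$ is the unique positive semidefinite fixed point of $\Phi_{R(\mathcal S)}$, and it is the limit of the iterates of this map [1]. For the stationary process, it is the covariance of $x[0]$ given $\{y_i[k]:i\in\mathcal S,\ k\le0\}$. It is therefore nonincreasing in $\mathcal S$. The stationary state covariance $\Sigma_0=\Sigma^*(\emptyset)$ satisfies $\Sigma_0=A\Sigma_0A^T+W$.

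We study the following Kalman filtering sensor selection (KFSS) problem.

**Problem 1 (Log-Determinant KFSS)** *Given the system, the sensors and an integer $p\geq 1$, maximize*
$$f(\mathcal S)=\ln\det\Sigma_0-\ln\det\Sigma^*(\mathcal S)$$
*over $\mathcal S\subseteq\mathcal Q$ with $|\mathcal S|\le p$. Denote the optimal value by $\mathrm{OPT}$.*

This is the metric $F_2(\Sigma^*)$ of [18], shifted so that $f(\emptyset)=0$. It equals twice the mutual information between the current state and the measurement history.

**Definition 1 (Memory)** *For $\tau>1$, the system has memory at most $\tau$ if $\Sigma_0\preceq\tau W$. We set $\rho=\sqrt{1-1/\tau}$.*

Both $f$ and the memory are invariant under changes of state coordinates. If $W=I$, the memory is $\lambda_1(\Sigma_0)\le\sum_{k\ge0}\|A^k\|^2\le\alpha_A$, with $\alpha_A$ as in [18, Remark 2].

We will use two contraction properties of $\Phi_R$. They are elementary forms of the contraction of Riccati maps (see [5]) and of the strong data processing inequality for Gaussian vectors.

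**Lemma 1** *Suppose the memory is at most $\tau$, $R\succeq0$ and $0\prec Y\preceq X\preceq\Sigma_0$. Then $0\prec\Phi_R(Y)\preceq\Phi_R(X)\preceq\Sigma_0$, and:*

*(a) if $Y\succeq(1-\theta)X$ with $\theta\in[0,1]$, then $\Phi_R(Y)\succeq(1-\rho^2\theta)\Phi_R(X)$;*

*(b) $\ln\det\Phi_R(X)-\ln\det\Phi_R(Y)\le\rho^2(\ln\det X-\ln\det Y)$.*

**PROOF.** Let $P=AXA^T+W$ and $P'=AYA^T+W$. Then $P'\preceq P\preceq\Sigma_0\preceq\tau W$. This gives the first claim, and also
$$AXA^T=P-W\preceq\rho^2P.\tag{2}$$

For (a), we have $P'\succeq P-\theta AXA^T\succeq(1-\rho^2\theta)P$. Hence $P'^{-1}+R\preceq(1-\rho^2\theta)^{-1}(P^{-1}+R)$, and we invert both sides.

For (b), let $Z=P^{-1/2}AX^{1/2}$ and $U=I-X^{-1/2}YX^{-1/2}$. Then $0\preceq U\prec I$ and $P^{-1/2}P'P^{-1/2}=I-ZUZ^T$. By (2), $\|Z\|^2\le\rho^2$, so $\lambda_j(ZUZ^T)\le\rho^2\lambda_j(U)$ for all $j$. Convexity gives $-\ln(1-\rho^2x)\le-\rho^2\ln(1-x)$ on $[0,1)$. Therefore
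$$\ln\det P-\ln\det P'\le\rho^2(\ln\det X-\ln\det Y).$$
Finally, $\det\Phi_R(X)=\det P/\det(I+R^{1/2}PR^{1/2})$, and the denominator is nondecreasing in $P$. Thus $\det\Phi_R(X)/\det\Phi_R(Y)\le\det P/\det P'$. □

Applying (b) $L$ times, starting from $X=\Sigma_0$ and $Y=\Sigma^*(\mathcal S)$, yields
$$(1-\rho^{2L})f(\mathcal S)\le\ln\det\Sigma_0-\ln\det\Phi_{R(\mathcal S)}^L(\Sigma_0)\le f(\mathcal S).\tag{3}$$
So, for fixed $\tau$ and rational data, $f$ can be evaluated to inverse polynomial relative accuracy in polynomial time.

## 3 Complexity of the Log-Determinant KFSS Problem

In this section, we prove the following result.

**Theorem 1** *There are absolute constants $K$ and $\tau_0$ with the following property. Fix $\tau\ge\tau_0$ and an integer $\beta\ge1$. Unless P = NP, no polynomial-time algorithm returns, for every instance of Problem 1 with memory at most $\tau$, a set $\mathcal S$ such that $|\mathcal S|\le\beta p$ and*
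$$f(\mathcal S)\ge\beta\,\frac{6\ln\tau+K\ln\ln\tau}{\pi^2\tau}\,\mathrm{OPT}.$$
*This holds even if $A$ is normal, $W=I$, and every sensor is scalar with $V_i=1$.*

We first build systems in which a sensor is worth about $\ln\tau$ while its signal is masked, and about $\pi^2\tau/6$ once the mask is cancelled. We then show that it is NP-hard to tell whether nearly all masks can be cancelled or nearly none.

### 3.1 Masked Ring Systems

Let $\tau$ be large. After decreasing $\tau$ by less than one, which does not affect the asymptotic statements, we may assume that $\rho$ is rational. Choose an integer $N\geq 2$ with $\rho^{2N}\le1/\ln\tau$, and choose rationals $c,h>0$ such that
$$s\triangleq\tau c^2\in[\ln^2\tau,\,2\ln^2\tau],\qquad\tau s\le h^2\le2\tau s.\tag{4}$$

The state consists of vectors $z_0,\dots,z_{N-1}\in\mathbb R^p$ and a *mask* vector $\omega$. The dynamics are
$$z_j[k+1]=\rho z_{j-1}[k]+w_j[k]\quad(\text{indices mod }N),\qquad\omega[k+1]=w_\omega[k],$$
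with $W=I$. Each of the $p$ coordinates of the vectors $z_j$ thus forms a ring of length $N$. The matrix $A$ is normal and $\Sigma_0=\operatorname{diag}(\tau I,I)$, so the memory is $\tau$.

A sensor $i$ is specified by a ring $g(i)\in[p]$ and a unit vector $b_i$. It measures
$$y_i[k]=c\,e_{g(i)}^Tz_0[k]+h\,b_i^T\omega[k]+v_i[k],\qquad V_i=1.\tag{5}$$
For a selection $\mathcal S$, let $E$ and $B$ be the matrices with rows $e_{g(i)}^T$ and $b_i^T$, $i\in\mathcal S$. Define
$$G=BB^T,\qquad J=E^T(I+h^2G)^{-1}E.$$

**Lemma 2** *There is a function $\varphi:[0,\infty)\to[0,\infty)$, depending only on $\rho$ and $N$, such that*
$$f(\mathcal S)=\ln\det(I+h^2G)+\sum_{j=1}^p\varphi\big(s\lambda_j(J)\big).\tag{6}$$
*It satisfies $\varphi(0)=0$ and, for $x>0$,*
$$(1-\rho^{2N})\,\tau\Big(\frac{\pi^2}{6}-\frac3{\sqrt x}\Big)\le\varphi(x)\le\tau\ln(1+x).\tag{7}$$

**PROOF.** The mask is redrawn at each step, so the *a priori* covariance has the form $\operatorname{diag}(P,I)$. The mask block of $\Sigma^*(\mathcal S)^{-1}$ is $I+h^2B^TB$, which has determinant $\det(I+h^2G)$. By the matrix inversion lemma, the Schur complement of this block is $P^{-1}+\operatorname{diag}(c^2J,0,\dots,0)$.

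The inverse $P^*$ of this Schur complement is the ring block of $\Sigma^*(\mathcal S)$, and $P$ is the time update of $P^*$. Hence $P^*$ is the steady state covariance of the rings alone, observed with information matrix $c^2J$ on $z_0$. Moreover, $\det\Sigma^*(\mathcal S)=\det P^*/\det(I+h^2G)$.

Applying the same orthogonal matrix to every $z_j$ preserves the dynamics, so we may diagonalize $J$. The rings then decouple. This proves (6), with $\varphi(x)$ defined as the log-determinant reduction for one ring observed with information $x/\tau$ on $z_0$.

The upper bound in (7) is (3) for one ring with $L=1$.

For the lower bound, note that the Riccati map of one ring preserves diagonal matrices, so its fixed point is diagonal. Write the diagonal entries as $\tau(1-\delta_j)$, $0\le j<N$. The *a priori* variance of $z_0$ is at most $\tau$, so $\delta_0\ge x/(1+x)$. For $j\ge1$, the time update gives $\delta_j=\rho^2\delta_{j-1}$. Using $1-\rho^{2l}\le l/\tau$, we obtain
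$$\varphi(x)=-\sum_{j=0}^{N-1}\ln(1-\rho^{2j}\delta_0)=\sum_{l\ge1}\frac{\delta_0^l}{l}\cdot\frac{1-\rho^{2Nl}}{1-\rho^{2l}}\ge(1-\rho^{2N})\,\tau\sum_{l\ge1}\frac{\delta_0^l}{l^2}.$$
The claim follows from $1-\delta_0^l\le\min\{1,l/x\}\le\sqrt{l/x}$ and $\sum_ll^{-3/2}<3$. □

By (4) and (7),
$$\ell\triangleq\ln(1+h^2)=\ln\tau+O(\ln\ln\tau),\qquad\varphi(s)\ge\frac{\pi^2\tau}{6}\Big(1-O\Big(\frac1{\ln\tau}\Big)\Big).\tag{8}$$

### 3.2 Hardness of Cancelling the Masks

We will reduce from the label cover problem.

**Problem 2 (Label Cover)** *The input is a simple bipartite graph with parts $\mathcal U$ and $\mathcal V$, alphabets $\mathcal L$ and $\mathcal L'$, and a map $\pi_{uv}:\mathcal L\to\mathcal L'$ for each edge. A labeling assigns $a_u\in\mathcal L$ to each $u\in\mathcal U$ and $a_v\in\mathcal L'$ to each $v\in\mathcal V$. It satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. The goal is to satisfy as many edges as possible.*

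**Lemma 3 ([3,9,14])** *For every $\varepsilon>0$ there are fixed alphabets and integers $d,D$, with $d$ a perfect square, such that the following is NP-hard. Given an instance in which the vertices of $\mathcal U$ have degree $d$ and those of $\mathcal V$ have degree $D$, decide whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\varepsilon$ of them.*

This is the parallel repetition, an even number of times, of the clause-variable game for 3SAT-5.

We also need unit vectors whose inner products are uncorrelated in a spectral sense.

**Lemma 4** *Fix positive integers $m,\chi$ and $\eta>0$. For all sufficiently large $r$, there are vectors $\xi_{\alpha,\gamma}\in\{\pm r^{-1/2}\}^r$, indexed by $\alpha\in[mr]$ and $\gamma\in[\chi]$, with the following property. For all $\gamma,\gamma'\in[\chi]$, the symmetric matrix $\Delta^{\gamma\gamma'}$ with zero diagonal and off-diagonal entries*
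$$\Delta^{\gamma\gamma'}_{\alpha\alpha'}=\langle\xi_{\alpha,\gamma},\xi_{\alpha',\gamma}\rangle\langle\xi_{\alpha,\gamma'},\xi_{\alpha',\gamma'}\rangle-\frac{\mathbf 1[\gamma=\gamma']}{r}$$
*has spectral norm at most $\eta$.*

**PROOF.** Let $\xi_{\alpha,\gamma}=r^{-1/2}\sigma_{\alpha,\gamma}$, where the entries of all the vectors $\sigma_{\alpha,\gamma}$ are independent uniform signs. Fix $\gamma,\gamma'$ and write $\Delta=\Delta^{\gamma\gamma'}$. The off-diagonal entries have the following form.

- If $\gamma\ne\gamma'$, then $\Delta_{\alpha\alpha'}=r^{-2}\langle\psi_\alpha,\psi_{\alpha'}\rangle$, where $\psi_\alpha=\sigma_{\alpha,\gamma}\otimes\sigma_{\alpha,\gamma'}$.
- If $\gamma=\gamma'$, then $\Delta_{\alpha\alpha'}=2r^{-2}\langle\psi_\alpha,\psi_{\alpha'}\rangle$, where $\psi_\alpha=(\sigma_{\alpha,\gamma}(l)\sigma_{\alpha,\gamma}(l'))_{l<l'}$.

In both cases the $\psi_\alpha$ are independent, have dimension at most $r^2$, and satisfy $\mathbb E[\psi_\alpha\psi_\alpha^T]=I$. A sum of $r$ independent signs has fourth moment at most $3r^2$ and eighth moment at most $105r^4$. Hence $\mathbb E[\Delta_{\alpha\alpha'}^4]\le106r^{-4}$.

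Expand $\operatorname{trace}(\Delta^4)$ over closed walks of length four. A walk on four distinct indices has expectation at most $(2r^{-2})^4r^2=16r^{-6}$. There are at most $2(mr)^3$ other walks that avoid the diagonal. By Hölder's inequality, each has expectation at most $106r^{-4}$. Thus
$$\mathbb E\sum_{\gamma,\gamma'}\|\Delta^{\gamma\gamma'}\|^4\le\chi^2\Big(\frac{16m^4}{r^2}+\frac{212m^3}{r}\Big),$$
which is less than $\eta^4$ for large $r$. □

Encoding labels by blocks of sign vectors is familiar from hardness proofs for volume maximization [7]. There, consistent labels produce orthogonality. Here they must produce low rank, and inconsistent labels must force near-orthogonality.

**Proposition 1** *Fix positive integers $\kappa,\beta,\Lambda$ and $\delta>0$. Given rational unit vectors $\{b_i\}$ partitioned into $p$ groups, it is NP-hard to distinguish the following cases.*

*YES: One can pick one vector from each group so that the picked vectors span a space of dimension at most $p/\kappa$.*

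*NO: For every index set $\mathcal S$ with $|\mathcal S|\le\beta p$ and Gram matrix $G$, there is a matrix $\bar G$ with $0\preceq\bar G\preceq G$ and*
$$\sum_{i\in\mathcal S_1}\sum_{i'\in\mathcal S}\big((\bar G-I)_{ii'}\big)^2\le\delta p.\tag{9}$$
*Here $\mathcal S_1$ consists of the members of $\mathcal S$ whose group contains at most $\Lambda$ members of $\mathcal S$.*

**PROOF.** Set $\Lambda'=3\Lambda/\delta$ and $\varepsilon=\delta/(3\beta\Lambda\Lambda'\kappa)$, and take a label cover instance from Lemma 3. Set
$$\chi=dD,\qquad m=\chi\kappa d|\mathcal L|,\qquad\eta=\frac{\delta}{3D|\mathcal L|^2}.$$
Take vectors from Lemma 4, with $r$ a perfect square divisible by $D$. They form an object of constant size. Let $t=\kappa rd/D$ and $p=t|\mathcal U|$. Since $d|\mathcal U|=D|\mathcal V|$, we have
$$tD=\kappa rd,\qquad tD|\mathcal V|=dp,\qquad r|\mathcal V|=p/\kappa.\tag{10}$$

Color the vertices greedily with colors $\gamma(\cdot)\in[\chi]$ so that distinct vertices with a common neighbor get different colors. This is possible because each vertex shares a neighbor with fewer than $dD$ others.

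Create one vector for each triple $i=(u,j,a)\in\mathcal U\times[t]\times\mathcal L$, and place it in the group $(u,j)$. We say that $i$ is *located at* $u$. Let $\alpha(i)=(\gamma(u),j,a)$. There are at most $\chi t|\mathcal L|\le mr$ such values, so we regard them as elements of $[mr]$. The ambient space has one block $\mathbb R^r$ for each pair in $\mathcal V\times\mathcal L'$. Define the rational unit vector
$$b_i=\frac1{\sqrt d}\sum_{v\sim u}e_{(v,\pi_{uv}(a))}\otimes\xi_{\alpha(i),\gamma(v)}.$$
The construction takes polynomial time.

Suppose that a labeling satisfies all edges. Pick $(u,j,a_u)$ from the group $(u,j)$. All picked vectors are supported on the blocks $(v,a_v)$, whose total dimension is $r|\mathcal V|=p/\kappa$. This is the YES case.

Now suppose that every labeling satisfies at most a fraction $\varepsilon$ of the edges, and let $|\mathcal S|\le\beta p$. Let $n_v$ count the members of $\mathcal S$ located at neighbors of $v$. Call $v$ *heavy* if $n_v>\beta\Lambda'tD$. By (10), $\sum_vn_v=d|\mathcal S|\le\beta tD|\mathcal V|$, so at most $|\mathcal V|/\Lambda'$ vertices are heavy.

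Delete from each $b_i$, $i\in\mathcal S$, all blocks that belong to heavy vertices. Let $\bar G$ be the Gram matrix of the resulting vectors. Then $G-\bar G$ is the Gram matrix of the deleted parts, so $0\preceq\bar G\preceq G$. To prove (9), we repeatedly use that at most $\Lambda t$ members of $\mathcal S_1$ are located at any one vertex.

*Diagonal entries.* If $i$ is located at $u$, then $1-\bar G_{ii}\in[0,1]$ is the fraction of neighbors of $u$ that are heavy. Therefore
$$\sum_{i\in\mathcal S_1}(1-\bar G_{ii})^2\le\frac{|\mathcal V|}{\Lambda'}\cdot\frac{D\Lambda t}{d}=\frac{\Lambda p}{\Lambda'}=\frac{\delta p}3.$$

*Off-diagonal entries.* For distinct $i=(u,j,a)$ and $i'=(u',j',a')$, let $\mathcal A(i,i')$ be the set of non-heavy vertices $v$ that are adjacent to both $u$ and $u'$ and satisfy $\pi_{uv}(a)=\pi_{u'v}(a')$. The case $u=u'$ is allowed. If this set is nonempty, the coloring ensures that $\alpha(i)\ne\alpha(i')$ and that the elements of the set have distinct colors. Hence
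$$(\bar G_{ii'})^2=\frac{|\mathcal A(i,i')|}{d^2r}+\frac1{d^2}\sum_{v,v'\in\mathcal A(i,i')}\Delta^{\gamma(v)\gamma(v')}_{\alpha(i)\alpha(i')}.\tag{11}$$
We sum the two terms separately over $i\in\mathcal S_1$ and $i'\in\mathcal S\setminus\{i\}$.

For the first term, let each $(u,j,a)\in\mathcal S_1$ cast a vote for the label $\pi_{uv}(a)$ at every $v\sim u$. Give each $v$ a label with the most votes, and let $n_v^*$ be that number of votes. Then give each $u$ a label that satisfies the largest number of its edges, and call this number $k_u$. A member of $\mathcal S_1$ located at $u$ casts at most $k_u$ winning votes. Thus
$$\sum_vn_v^*\le\Lambda t\sum_uk_u\le\Lambda t\,\varepsilon d|\mathcal U|=\Lambda\varepsilon dp.$$
A non-heavy vertex $v$ belongs to $\mathcal A(i,i')$ for at most $n_vn_v^*\le\beta\Lambda'tD\,n_v^*$ of the pairs. By (10), the first terms sum to at most
$$\frac{\beta\Lambda'tD\cdot\Lambda\varepsilon dp}{d^2r}=\beta\Lambda\Lambda'\kappa\varepsilon p=\frac{\delta p}3.$$

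For the second term, note that $\mathcal A(i,i')$ does not depend on $j$ or $j'$. Fix $(u,a,u',a',v,v')$ with $v,v'$ in this set. The sum over $j,j'$ is a bilinear form of $\Delta^{\gamma(v)\gamma(v')}$ in two 0-1 vectors, each with at most $t$ ones. Excluding $i=i'$ has no effect, because the diagonal is zero. The sum is therefore at most $\eta t$. There are at most $|\mathcal U|d^2D|\mathcal L|^2$ such tuples, so the second terms sum to at most $D|\mathcal L|^2\eta p=\delta p/3$.

Adding the three bounds proves (9). □

### 3.3 Proof of Theorem 1

**PROOF.** Apply Proposition 1 with the given $\beta$ and with
$$\kappa=\lceil\ln\tau\rceil,\qquad\Lambda=\lceil\tau^2s\rceil,\qquad\delta=\frac1{4\tau s\Lambda}.$$
Build the masked ring system with one ring for each of the $p$ groups. For each vector $b_i$, include the sensor (5), where $g(i)$ is the group of $b_i$. The budget is $p$.

In the YES case, select the sensors of the picked vectors. Then $E=I$ after reordering, and $G$ has rank at most $p/\kappa$. So $J$ has the eigenvalue $1$ with multiplicity at least $p-p/\kappa$. By (6),
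$$\mathrm{OPT}\ge(1-1/\kappa)\,p\,\varphi(s).\tag{12}$$

In the NO case, let $|\mathcal S|\le\beta p$. Lemma 2 and Hadamard's inequality give
$$f(\mathcal S)\le\ln\det(I+h^2G)+\tau\ln\det(I+sJ)\le\beta p\,\ell+\tau\sum_{g=1}^p\ln(1+sJ_{gg}).\tag{13}$$
Let $\mathbf 1_g$ be the $g$-th column of $E$, and let $q_g$ be its number of ones. Then $J_{gg}=\mathbf 1_g^T(I+h^2G)^{-1}\mathbf 1_g\le q_g$.

If $q_g>\Lambda$, then
$$\ln(1+sJ_{gg})\le\sqrt{sq_g}\le q_g\sqrt{s/\Lambda}\le q_g/\tau.$$
These groups contribute at most $\beta p$ to the last term of (13).

For the other groups, we use the inequality $(1+h^2x)^{-1}\le2h^{-2}+4(x-1)^2$ for $x\ge0$. The first summand suffices when $x\ge1/2$, and the second suffices when $x<1/2$. It follows that
$$(I+h^2G)^{-1}\preceq(I+h^2\bar G)^{-1}\preceq2h^{-2}I+4(\bar G-I)^2.$$
If $q_g\le\Lambda$, the Cauchy-Schwarz inequality gives
$$\|(\bar G-I)\mathbf 1_g\|^2\le\Lambda\sum_{i\in\mathcal S:\,g(i)=g}\|(\bar G-I)e_i\|^2.$$
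By (4) and (9), these groups contribute at most
$$\tau s\sum_{g:\,q_g\le\Lambda}J_{gg}\le\tau s\Big(\frac{2\beta p}{h^2}+4\Lambda\delta p\Big)\le2\beta p+p.$$
Consequently, in the NO case,
$$f(\mathcal S)\le\beta p\,(\ell+4)\qquad\text{whenever }|\mathcal S|\le\beta p.\tag{14}$$

By (8), there are absolute constants $K$ and $\tau_0$ such that, for $\tau\ge\tau_0$,
$$\frac{\ell+4}{(1-1/\kappa)\varphi(s)}<\frac{6\ln\tau+K\ln\ln\tau}{\pi^2\tau}.$$
In the YES case, by (12), an algorithm with the stated guarantee would return a set whose value exceeds the bound (14) by a fixed factor greater than one. Evaluating its output by (3) would then distinguish the two cases of Proposition 1 in polynomial time. □

## 4 Greedy Algorithms

The greedy algorithm starts from $\mathcal S=\emptyset$ and repeatedly adds a sensor $i\notin\mathcal S$ that maximizes $f(\mathcal S\cup\{i\})$, stopping early if no sensor remains. It is Algorithm 2 of [18] with the log-determinant in place of the trace. In this section, we show that it matches Theorem 1, and we then treat time-reversible systems.

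### 4.1 A Sharp Bound on the Lack of Submodularity

**Theorem 2** *There is a function $\Gamma$ with $1\le\Gamma(\tau)\le\tau$ and*
$$\Gamma(\tau)\le\frac{\pi^2\tau}{6\ln\tau}\Big(1+O\Big(\frac{\ln\ln\tau}{\ln\tau}\Big)\Big)$$
*such that, for every instance of Problem 1 with memory at most $\tau$ and all disjoint $\mathcal S,\mathcal T\subseteq\mathcal Q$,*
$$f(\mathcal S\cup\mathcal T)-f(\mathcal S)\le\Gamma(\tau)\sum_{i\in\mathcal T}\big(f(\mathcal S\cup\{i\})-f(\mathcal S)\big).$$

In the terminology of [8], the submodularity ratio of $f$ is at least $1/\Gamma(\tau)$. To prepare for the proof, fix $\mathcal S$ and $\mathcal T$, and write
$$F_i=f(\mathcal S\cup\{i\})-f(\mathcal S),\qquad F=\sum_{i\in\mathcal T}F_i,\qquad\Theta=f(\mathcal S\cup\mathcal T)-f(\mathcal S).$$

Let $X_0=\Sigma^*(\mathcal S)$, $X_L=\Phi^L_{R(\mathcal S\cup\mathcal T)}(X_0)$ and $X_\infty=\Sigma^*(\mathcal S\cup\mathcal T)$. Thus $X_L$ is the error covariance when the sensors in $\mathcal S$ have always been active and those in $\mathcal T$ have been active for the last $L$ steps. In particular, $X_\infty\preceq X_L\preceq X_0$.

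Write the eigenvalues of $X_0^{-1/2}X_LX_0^{-1/2}$ as $e^{-a_j^L}$, with $a_1^L\ge a_2^L\ge\dots\ge0$. Put $a_j=a_j^\infty$ and $\Theta_L=\sum_ja_j^L$, so that $\Theta=\sum_ja_j$. Iterating Lemma 1 from $X=X_0$, $Y=X_\infty$ and $\theta=1$ gives, for $L\ge1$,
$$a_j^L\le a_j\le a_j^L+\zeta_L,\qquad\Theta-\Theta_L\le\rho^{2L}\Theta,\qquad\text{where }\zeta_L\triangleq-\ln(1-\rho^{2L}).\tag{15}$$

For $i\in\mathcal T$, monotonicity gives $\Sigma^*(\mathcal S\cup\{i\})\preceq\Phi_{R(\mathcal S)+R_i}(X_0)=(X_0^{-1}+R_i)^{-1}$. Hence
$$\ln\det(I+R_i^{1/2}X_0R_i^{1/2})\le F_i.\tag{16}$$
Since $X_1=(X_0^{-1}+R(\mathcal T))^{-1}$, inequalities (1) and (16), followed by (15), yield
$$\Theta_1\le F,\qquad\Theta\le\tau F.\tag{17}$$

The additional factor $\ln\tau$ comes from the next lemma. It says that the effect of $L$ steps of measurements is small outside a subspace of low dimension.

**Lemma 5** *For every integer $L\ge1$ and every real $M>1$,*
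$$\sum_{j>LF/\ln M}\big(1-e^{-a_j^L}\big)\le MF.$$

**PROOF.** Condition the stationary process on all measurements of $\mathcal S$ up to time $0$. For $-L<k\le0$, we can write $x[k]=\hat x[k]+Z_k\xi$. Here $\hat x[k]$ is the conditional mean, the matrices $Z_k$ are deterministic, and $\xi$ is a standard Gaussian vector independent of the conditioning variables.

We have $Z_0Z_0^T=X_0$. Also $Z_kZ_k^T\preceq X_0$, because the conditioning includes all measurements of $\mathcal S$ up to time $k$. Let $\Pi=X_0^{-1/2}Z_0$, so that $\Pi\Pi^T=I$.

The noises of the sensors in $\mathcal T$ are independent of each other, of $\xi$ and of the conditioning variables. The last $L$ measurements of sensor $i\in\mathcal T$ therefore add $H_i=\sum_{-L<k\le0}Z_k^TR_iZ_k$ to the inverse covariance of $\xi$. With $H=\sum_{i\in\mathcal T}H_i$, we get
$$I-X_0^{-1/2}X_LX_0^{-1/2}=\Pi H(I+H)^{-1}\Pi^T\preceq\Pi H\Pi^T.\tag{18}$$

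We need two bounds on each $H_i$. First, by (1) and (16),
$$\ln\det(I+H_i)\le\sum_{-L<k\le0}\ln\det(I+R_i^{1/2}Z_kZ_k^TR_i^{1/2})\le LF_i.\tag{19}$$
Second, using only the last $L$ measurements of sensor $i$ is no better than using all of them, so $Z_0(I+H_i)^{-1}Z_0^T\succeq\Sigma^*(\mathcal S\cup\{i\})$. Together with $1-x\le-\ln x$, this gives
$$\operatorname{trace}\big(\Pi H_i(I+H_i)^{-1}\Pi^T\big)\le-\ln\det\big(\Pi(I+H_i)^{-1}\Pi^T\big)\le F_i.\tag{20}$$

Split the spectral decomposition as $H_i=H_i^++H_i^-$, where $H_i^+$ contains the eigenvalues greater than $M-1$. By (19), $H_i^+$ has rank at most $LF_i/\ln M$. Since $H_i^-\preceq MH_i(I+H_i)^{-1}$, inequality (20) gives $\operatorname{trace}(\Pi H_i^-\Pi^T)\le MF_i$.

Thus $\Pi H\Pi^T$ is the sum of two positive semidefinite matrices, one of rank at most $LF/\ln M$ and one of trace at most $MF$. By Weyl's inequalities, its eigenvalues with index greater than $LF/\ln M$ sum to at most $MF$. The $j$-th largest eigenvalue of the left side of (18) is $1-e^{-a_j^L}$, and the result follows. □

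**PROOF of Theorem 2.** Fix $M>1$ and $\eta>0$, and set
$$\mu=\frac F{\ln M},\qquad\nu=\frac{MF}{1-e^{-\eta}}.$$
For $a\ge0$, concavity gives $\min\{a,\eta\}\le\eta(1-e^{-a})/(1-e^{-\eta})$. By Lemma 5,
$$\sum_j\min\{a_j^L,\eta\}\le\eta(L\mu+\nu).\tag{21}$$
In particular, at most $L\mu+\nu$ of the numbers $a_j^L$ exceed $\eta$. Let $\mathcal N(x)=|\{j:a_j>x\}|$. By (15),
$$\mathcal N(\eta+\zeta_L)\le L\mu+\nu\qquad\text{for all }L\ge1.\tag{22}$$
The sequence $\zeta_L$ decreases from $\zeta_1=\ln\tau$ to zero. We bound $\Theta=\int_0^\infty\mathcal N(x)\,dx$ on three intervals.

On the top interval, (15) and (17) give
$$\int_{\eta+\zeta_1}^\infty\mathcal N(x)\,dx\le\sum_j\max\{a_j-\zeta_1,0\}\le\Theta_1\le F.$$

On the middle interval, (22) and summation by parts give
$$\int_\eta^{\eta+\zeta_1}\mathcal N(x)\,dx\le\sum_{L\ge1}(\zeta_L-\zeta_{L+1})\big((L+1)\mu+\nu\big)=\mu\sum_{L\ge1}\zeta_L+(\mu+\nu)\ln\tau.$$
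Since $\rho^2\le e^{-1/\tau}$,
$$\sum_{L\ge1}\zeta_L\le\tau\int_0^\infty-\ln(1-e^{-x})\,dx=\frac{\pi^2\tau}6.$$

On the bottom interval, take $L=\lceil\tau\ln\tau\rceil$. Then $\Theta-\Theta_L\le\rho^{2L}\tau F\le F$ by (15) and (17). Using $a_j\ge a_j^L$ and (21), we get
$$\int_0^\eta\mathcal N(x)\,dx=\sum_j\min\{a_j,\eta\}\le F+\eta(L\mu+\nu).$$

Adding the three bounds gives
$$\Theta\le F\left[2+\frac{\pi^2\tau/6+\ln\tau+\eta\lceil\tau\ln\tau\rceil}{\ln M}+\frac{M(\eta+\ln\tau)}{1-e^{-\eta}}\right].$$
Define $\Gamma(\tau)$ as the smaller of $\tau$ and the infimum of the bracket over $M>1$ and $\eta>0$. Together with (17), this proves $\Theta\le\Gamma(\tau)F$.

For large $\tau$, choose $\eta=(\ln\tau)^{-2}$ and $M=\tau(\ln\tau)^{-5}$. The bracket becomes
$$\frac{\pi^2\tau/6+O(\tau/\ln\tau)}{\ln\tau-5\ln\ln\tau}+O\Big(\frac\tau{\ln^2\tau}\Big),$$
which is the stated bound. □

The standard argument of [8,13] now gives the performance guarantee.

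**Corollary 1** *For every instance of Problem 1 with memory at most $\tau$ and every integer $\beta\ge1$, the set chosen by $\beta p$ greedy steps has value at least $(1-e^{-\beta/\Gamma(\tau)})\,\mathrm{OPT}$. For $\beta=1$, this is at least*
$$\frac{6\ln\tau-O(\ln\ln\tau)}{\pi^2\tau}\,\mathrm{OPT}.$$

**PROOF.** Let $\mathcal S$ be the current set, and apply Theorem 2 with $\mathcal T$ equal to an optimal set minus $\mathcal S$. If $f(\mathcal S)<\mathrm{OPT}$, some sensor increases $f$ by at least $(\mathrm{OPT}-f(\mathcal S))/(p\Gamma(\tau))$. After $\beta p$ steps, the remaining gap is at most
$$\Big(1-\frac1{p\Gamma(\tau)}\Big)^{\beta p}\mathrm{OPT}\le e^{-\beta/\Gamma(\tau)}\,\mathrm{OPT}.$$
The last claim follows from Theorem 2 and $1-e^{-x}\ge x-x^2/2$. □

**Remark 1** *Evaluating $f$ by (3) with relative error $1/(p\tau)$ loses at most $\mathrm{OPT}/\tau$ over $p$ steps. The error term absorbs this loss. So, for fixed $\tau$, the last guarantee of Corollary 1 is attained in polynomial time in the bit model, which is the model of Theorem 1.*

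The next example shows, with no complexity assumption, that the constants in Theorem 2 and Corollary 1 cannot be improved. It also shows that the failure of submodularity found in [18] does not need correlated sensor noises.

**Example 1 (Tightness for the greedy algorithm)** *Take a masked ring system with $p=\lceil\ln\tau\rceil$ rings and one sensor (5) on each ring. All of these sensors use the same mask coordinate. Add $p$ decoy sensors of the form $h'\omega_j[k]+v_j[k]$, each on its own new mask coordinate, with unit noise variance and $\ln(1+h'^2)=\ell+2$.*

*The decoys observe independent subsystems, so each adds exactly $\ell+2$ to $f$. By (4) and Lemma 2, the first ring sensor would add $\ell+\varphi(s/(1+h^2))\le\ell+1$. The greedy algorithm therefore picks only decoys and obtains $p(\ell+2)$.*

*For the $p$ ring sensors together, $G$ has rank one, so their value is at least $(p-1)\varphi(s)$. By (8), both the greedy fraction and the submodularity ratio are at most $(6\ln\tau+O(\ln\ln\tau))/(\pi^2\tau)$.*

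### 4.2 A Constant Factor for Time-Reversible Systems

The hard instances carry information around a ring in one direction. We now consider systems with $AW=WA^T$, for which the stationary process is time-reversible. Symmetric diffusion and consensus dynamics driven by isotropic noise are examples, when stable.

The change of coordinates $x\mapsto W^{-1/2}x$ leaves $f$ unchanged and reduces such a system to one with $W=I$ and $A=A^T$. In these coordinates, define
$$\Psi(\mathcal S)=\frac12\sum_{\sigma\in\{-1,1\}}\ln\det\big(I+(I+\sigma A)^{-1}R(\mathcal S)(I+\sigma A)^{-1}\big).$$

**Theorem 3** *For every instance of Problem 1 with $AW=WA^T$, we have $f\le\Psi\le2f$. Consequently, $p$ greedy steps on $\Psi$ give a set $\mathcal S$ with $f(\mathcal S)\ge\frac12(1-1/e)\,\mathrm{OPT}$.*

The proof uses a factorization of the kind that underlies the classical link between ladder network equations and the matrix geometric mean [2].

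**PROOF.** Let $R=R(\mathcal S)$, $\Omega=\Sigma^*(\mathcal S)^{-1}$ and $Y=\Omega+A^2$. Note that $\Sigma_0^{-1}=I-A^2$. By the matrix inversion lemma, the fixed point equation reads $\Omega=R+I-AY^{-1}A$. Therefore
$$(Y\pm A)Y^{-1}(Y\pm A)=(I\pm A)^2+R,$$
$$(Y+A)Y^{-1}(Y-A)=2\Omega-R-\Sigma_0^{-1}\triangleq\Omega'.$$

The matrix $\Omega-R$ is the inverse of the *a priori* covariance, so $\Omega-R\succeq\Sigma_0^{-1}$. Hence $\Omega'\succeq\Omega\succ0$. Taking determinants in the two displayed identities gives
$$\det\big((I+A)^2+R\big)\det\big((I-A)^2+R\big)=(\det\Omega')^2,$$
and so $\Psi(\mathcal S)=\ln\det(\Sigma_0^{1/2}\Omega'\Sigma_0^{1/2})$.

Let $\hat\Omega=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$. Then $f(\mathcal S)=\ln\det\hat\Omega$ and
$$\hat\Omega\preceq\Sigma_0^{1/2}\Omega'\Sigma_0^{1/2}\preceq2\hat\Omega-I\preceq\hat\Omega^2.$$
This proves $f\le\Psi\le2f$.

The function $\Psi$ is nondecreasing and submodular, with $\Psi(\emptyset)=0$. Greedy selection obtains a fraction $1-1/e$ of the maximum of such a function under a cardinality constraint [13]. That maximum is at least $\mathrm{OPT}$, and $f\ge\Psi/2$ completes the proof. □

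## 5 Conclusion

We determined how well the steady state *a posteriori* log-determinant can be optimized for stable systems with nonsingular noises and independent sensors of equal cost. As the memory $\tau$ grows, greedy selection guarantees a fraction $(6/\pi^2+o(1))\ln\tau/\tau$ of the optimum, and no polynomial-time algorithm improves the leading constant unless P = NP. Time-reversible systems admit a constant fraction for every $\tau$. The exact threshold at a fixed value of $\tau$ and the best constant in the reversible case remain open.
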